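# Relax and penalize can lose to rounding: a sharp exponent for slow continuation on minimum cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relax and penalize method of Venturini et al. enforces binary constraints through a concave quadratic penalty whose weight grows geometrically. It is exact if the subproblems are solved globally, but in practice they are solved by gradient steps. We determine how much this can cost on weighted minimum cut problems, written as convex quadratics on $[0,1]^p$. Let $\alpha=\sinh^2T-1=1.2767\ldots$, where $T\tanh T=1$. For every $\eta>0$ we construct instances on which, for all sufficiently slow schedules that begin with a weak penalty, projected gradient or coordinate steps of standard length miss the optimum by a factor $\Omega(p^{\alpha-\eta})$. This holds from every starting point and under small adversarial gradient errors. On the same instances, rounding the relaxed solution loses only a constant factor. The exponent is optimal: under such schedules, runs that start at the relaxed solution and descend to a local minimizer at each stage lose at most $O(p^{\alpha+\eta})$.

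## 1 Introduction

Binary hyperparameters are often optimized by solving a continuous relaxation and rounding the result. Venturini et al. [1] propose instead to add the penalty $\varepsilon^{-1}\sum_i\theta_i(1-\theta_i)$ and to decrease $\varepsilon$ until the solution is binary. They prove that global minimizers are preserved for small $\varepsilon$, and they give a condition under which local minimizers are binary. In their experiments the method matches or improves on rounding. Their results on local minimizers concern feasibility only, so it is natural to ask whether they can be strengthened to a guarantee on the objective value, and whether slow continuation is at least as safe as rounding.

We answer both questions for minimum cut objectives. Here the relaxation is strongly convex and the binary problem is solvable in polynomial time, so any loss is due to the method.

**Related works.** The penalty goes back to Raghavachari [2]; see [3] for general exactness results and [4] for a recent description of the local minimizers of penalized Ising problems. Following minimizers while nonconvexity is increased is the principle of graduated non-convexity [5]. Stolpe and Svanberg [6] gave examples in topology optimization where such continuation fails, and Lamers et al. [7] study the bifurcations that obstruct it in Ising machines. For graph cuts, the relaxation is the harmonic extension used in semi-supervised learning [8], and the penalized objective is a graph Ginzburg–Landau functional with double-obstacle potential. Its sharp-interface limit and gradient flow are studied in [9, 10]. Worst-case guarantees are known for threshold rounding of spectral and electrical relaxations [11, 12, 13]. We know of no published worst-case ratio for the penalty method on these problems.

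Our proofs borrow classical ideas from elliptic and parabolic equations: sliding a supersolution [14], bistable fronts and their propagation on lattices [15, 16], and testing stability against a function built from the solution [17]. All the forms we need are proved below.

**Contributions and outline.** Section 2 specifies the problem and the inner solvers. Section 3 contains the main result, a lower bound with exponent arbitrarily close to $\alpha$ for gradient-based solvers and slow schedules. The solver is not assumed to choose bad local minimizers: the instance forces every such run to a bad cut. Section 4 shows that the exponent cannot be increased. Section 5 compares the method with top-$k$ rounding, whose ratio on these problems is at most $p+1$ for the best $k$, and transfers the lower bound to the budget constraint of [1]. Technical lemmas are in Appendix A.

**Notation.** We write $[p]=\{1,\dots,p\}$ and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are componentwise. Let $T>0$ solve $T\tanh T=1$, and set
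$$S=\sinh T,\qquad \alpha=S^2-1=1.2767\ldots,\qquad \gamma=S^{-2}=0.4392\ldots$$
Thus $\alpha=(1-\gamma)/\gamma$. The number $\sqrt\gamma$ is the Laplace limit constant [18].

## 2 Problem statement

An *instance* is a graph on $\{0,\dots,p+1\}$ with weights $w_{ij}\ge0$. The source $0$ and the sink $p+1$ are called terminals, and their values are fixed at $\theta_0=0$ and $\theta_{p+1}=1$. We consider
$$\mathrm{OPT}=\min_{\theta\in\{0,1\}^p}G(\theta),\qquad G(\theta)=\sum_{\{i,j\}}w_{ij}(\theta_i-\theta_j)^2 .$$
This has the bilevel form of [1] without continuous hyperparameters: take the lower-level problem $\min_u\|u-\theta\|^2$ and the upper-level loss $G(u)$. The hypotheses of [1] hold with $\Theta=[0,1]^p$.

**Assumption 1.** The edges of positive weight form a connected graph, and the terminals are not adjacent.

Then $\mathrm{OPT}>0$, and $G$ has a unique minimizer $\bar\theta$ on $\Theta$. Let $\Delta=\max_{i\in[p]}\sum_jw_{ij}$.

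Given $\varepsilon_0>0$ and $\beta\in\,]0,1[$, Algorithm 1 of [1] sets $\varepsilon_k=\beta^k\varepsilon_0$, computes a solution $\theta^k$ of
$$\min_{\theta\in\Theta}\;G_k(\theta)=G(\theta)+\frac1{\varepsilon_k}\sum_{i=1}^p\theta_i(1-\theta_i),$$
and returns the first binary $\theta^k$. We denote the starting point by $\theta^{-1}$ and consider two descriptions of the inner solver.

In a **descent run**, $\theta^{-1}=\bar\theta$, and each $\theta^k$ is a local minimizer of $G_k$ on $\Theta$ with $G_k(\theta^k)\le G_k(\theta^{k-1})$.

For $\zeta>0$, a *$\zeta$-gradient step* is an update
$$\theta_i\leftarrow\Pi_{[0,1]}\big(\theta_i-t_i(\partial_iG_k(\theta)+\mathrm{err}_i)\big),\qquad 0\le t_i\le\frac1{2\Delta},\quad|\mathrm{err}_i|\le\frac{\zeta}{\varepsilon_k},$$
where $\Pi$ is the projection and all $t_i$ and $\mathrm{err}_i$ are arbitrary within these bounds. Let $\mathcal R_k$ be the smallest closed set that contains $\theta^{k-1}$ and is invariant under these steps. In a **$\zeta$-gradient run**, $\theta^{-1}\in\Theta$ is arbitrary, and $\theta^k$ is any point of $\mathcal R_k$ that is approximately stationary:
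$$\partial_iG_k(\theta^k)\le\zeta/\varepsilon_k\ \text{ if }\theta^k_i>0,\qquad \partial_iG_k(\theta^k)\ge-\zeta/\varepsilon_k\ \text{ if }\theta^k_i<1. \tag{1}$$

**Remark 1.**

(i) Gradient runs include projected gradient descent, cyclic or random coordinate descent, diagonal preconditioning, and bounded noise for escaping saddle points, subject to the step bound above.

(ii) For every instance and every $\zeta>0$, there are $\zeta$-gradient runs that are also descent runs (Lemma 6).

(iii) A binary local minimizer, or a binary point satisfying (1), keeps this property when $\varepsilon$ decreases. We may therefore continue either kind of run as a constant sequence once it has returned a point.

## 3 A lower bound for gradient-based solvers

**Theorem 1.** *Let $0<\rho<1-\gamma$. There are constants $c,C,\zeta,\bar\varepsilon>0$ and $\beta_0<1$, depending only on $\rho$, and a sequence of instances with $p\to\infty$ and $\mathrm{OPT}/(p\Delta)\to0$, such that the following hold.*

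*(i) If $\varepsilon_0\ge\bar\varepsilon$ and $\beta_0\le\beta<1$, then every binary point $\hat\theta$ returned by a $\zeta$-gradient run satisfies*
$$G(\hat\theta)\ge c\,p^{\rho/(1-\rho)}\,\mathrm{OPT}\qquad\text{and}\qquad G(\hat\theta)\ge c\,(p\Delta)^\rho\,\mathrm{OPT}^{1-\rho}.$$

*(ii) Rounding $\bar\theta$ at $1/2$, with ties rounded up, gives a value at most $C\cdot\mathrm{OPT}$.*

*(iii) All nonterminal vertices have weighted degree exactly $\Delta$.*

As $\rho\uparrow1-\gamma$, the exponent $\rho/(1-\rho)$ tends to $\alpha$. By (iii), weighting the penalty by the vertex degrees does not help.

The construction uses short paths, called strands, that carry a fractional transition from $0$ to $1$. The energy of a suitable strand grows faster than $\varepsilon^{-\rho}$, but only over a short range of $\varepsilon$. We attach many strands to a long chain. A front travels along the chain, releasing old strands and using their energy to stretch heavier ones. The iterates are pushed behind this front, from the cheap cuts to the expensive ones.

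### 3.1 Networks and barriers

Put $x=2\theta-\mathbf 1$ and $\mu_k=1/\varepsilon_k$. A *network* is a weighted graph with a source, where $x=-1$, a sink, where $x=1$, and a mass $m_v>0$ at every other vertex. Define
$$g_v(x;\mu)=\sum_uw_{uv}(x_v-x_u)-\mu m_vx_v .$$
This is nonincreasing in $x_u$ for $u\neq v$. An instance is a network with unit masses, and then $g_i(x;\mu_k)=\partial_iG_k(\theta)$.

A vector $b$ with entries in $[-1,1]$ is a **$(\mu,\xi)$-barrier** if
$$g_v(b;\mu)\ge\xi\mu m_v\quad\text{at every nonterminal }v\text{ with }b_v<1 .$$

**Lemma 1.** *Consider a $\zeta$-gradient run on an instance. Let $\xi>\zeta$, and let $b(s)$, $s\in[s',s'']$, be a continuous family of $(\mu_k,\xi)$-barriers. If $x^{k-1}\le b(s')$, then $x^k\le b(s'')$.*

*Proof.* Since $t_i\le1/(2\Delta)$, the map $x\mapsto x_i-2t_ig_i(x;\mu_k)$ is nondecreasing in every coordinate. If $x\le b=b(s')$ and $b_i<1$, it follows that
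$$x_i-2t_i(g_i(x;\mu_k)+\mathrm{err}_i)\le b_i-2t_i(g_i(b;\mu_k)+\mathrm{err}_i)\le b_i .$$
So the closed set $\{x\le b(s')\}$ is invariant under gradient steps, and it contains $x^k$.

Let $s^*$ be the largest $s$ such that $x^k\le b(\cdot)$ throughout $[s',s]$, and suppose $s^*<s''$. Then there are an index $i$ and a sequence $s_l\downarrow s^*$ with $b_i(s_l)<x^k_i$. Hence $x_i^k>-1$, $b_i(s_l)<1$ and $b_i(s^*)=x^k_i$. Passing to the limit in the barrier inequality, and using $x^k\le b(s^*)$, we obtain
$$g_i(x^k;\mu_k)\ge g_i(b(s^*);\mu_k)\ge\xi\mu_k .$$
This contradicts (1). ∎

### 3.2 The construction

A *strand* is a path with edge weights $\kappa_0,\dots,\kappa_r>0$ and interior masses $m_1,\dots,m_r>0$. For end values $y_0=u$ and $y_{r+1}=v$, set
$$Q_\nu(u,y,v)=\sum_{i=0}^r\kappa_i(y_{i+1}-y_i)^2+\nu\sum_{i=1}^rm_i(1-y_i^2),\qquad J_\nu(u,v)=\min_{y\in[-1,1]^r}Q_\nu(u,y,v).$$
By Lemma 4, we can fix a strand and $\delta>0$ such that $Q_\nu$ is strongly convex in $y$ for $\nu\le e^\delta$, and
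$$J_{e^\delta}(-1,1)>e^{\rho\delta}J_1(-1,1). \tag{2}$$

For $\nu\in[0,e^\delta]$, $\omega\in[0,1]$ and $u,v\in[-1,1]$, let $Y(\nu,\omega,u,v)$ be the minimizer of $Q_\nu(u,y,v)-2\omega\sum_im_iy_i$ over $[-1,1]^r$. By uniqueness, $Y$ is continuous on this compact parameter set. The optimality conditions give
$$\tfrac12\partial_{y_i}Q_\nu(u,Y,v)\ge\omega m_i\quad\text{whenever }Y_i<1, \tag{3}$$
$$Y(\nu,\omega,1,1)=\mathbf 1,\qquad Y(e^\delta,\omega,-1,-1)=-\mathbf 1. \tag{4}$$

Let $K=\kappa_0+\kappa_r$, and define
$$F(z)=\kappa_0\big(z-Y_1(1,0,z,1)\big)+e^{-\rho\delta}\kappa_r\big(z-Y_r(e^\delta,0,-1,z)\big).$$
Then $|F|\le2K$. By the envelope theorem, $2F$ is the derivative of $J_1(z,1)+e^{-\rho\delta}J_{e^\delta}(-1,z)$. Since $J_\nu(1,1)=J_\nu(-1,-1)=0$, inequality (2) gives
$$\sigma:=\tfrac14\int_{-1}^1F>0 .$$
Lemma 5 now provides $L,h>0$ and a continuous function $U:\mathbb R\to[-1,1]$, equal to $-1$ on $]-\infty,0]$ and to $1$ on $[L,\infty[$, such that
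$$\frac{2U(t)-U(t-h)-U(t+h)}{h^2}+F(U(t))-8K\,U(t)\ge\frac\sigma2\qquad\text{for all }t<L. \tag{5}$$

Put $q=L/h$. For an integer $n\ge q+1$, let $\tau=\delta/n$. We first build an infinite network without terminals. For each $j\in\mathbb Z$ it has the following items, which are said to have *index* $j$:

- a vertex $z_j$ of mass $8K$;
- a chain edge $z_jz_{j+1}$ of weight $h^{-2}$;
- a copy of the strand joining $z_j$ to $z_{j+n}$.

We then multiply all weights of index $j$ by $e^{\rho\tau j}$ and all masses of index $j$ by $e^{(\rho-1)\tau j}$.

For $s\in\mathbb R$, write $\nu_j=e^{\tau(s-j)}$. Define $b(s)$ on the chain by $b_{z_j}(s)=U(h(j-s))$. On the interior of strand $j$, define it to be
$$\begin{cases}-\mathbf 1&\text{if }j\le s-n,\\ Y(\nu_j,\omega,b_{z_j}(s),b_{z_{j+n}}(s))&\text{if }s-n<j<s+q,\\ \mathbf 1&\text{if }j\ge s+q.\end{cases}$$
In the middle case $\nu_j<e^\delta$, so the definition makes sense. By (4), every coordinate of $b(s)$ is continuous in $s$.

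**Lemma 2.** *There are $n$, $\omega\in\,]0,1]$ and $\xi\in\,]0,1/2]$ such that $b(s)$ is an $(e^{\tau s},\xi)$-barrier for every $s\in\mathbb R$.*

*Proof.* Let $\mu=e^{\tau s}$. For a vertex $v$ of index $j$, the product $\mu m_v$ equals $e^{\rho\tau j}\nu_j$ times its unscaled mass. There are three kinds of vertices with $b_v<1$.

(a) *Interior vertices of strands.* If $j\le s-n$, the whole strand, including its ends, has value $-1$, so $g_v=\mu m_v$. Otherwise (3) gives $g_v\ge\omega\mu m_v/\nu_j\ge\omega e^{-\delta}\mu m_v$.

(b) *The vertices $v=z_j$ with $j\le s-1$.* This vertex and its two chain neighbours have value $-1$. The two strands contribute at least $-2Ke^{\rho\tau j}$ to $g_v$, while $\mu m_v\ge8Ke^{\rho\tau j}$. Hence $g_v\ge\frac34\mu m_v$.

(c) *The vertices $v=z_j$ with $s-1<j<s+q$.* Put $t=h(j-s)<L$ and $z=U(t)$. Since $n\ge q+1$, we have $b_{z_{j-n}}=-1$ and $b_{z_{j+n}}=1$. With $\nu'=e^\delta\min\{\nu_j,1\}$, and using (4) when $j\le s$, we get
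$$\begin{aligned}e^{-\rho\tau j}g_v={}&\frac{z-U(t+h)+e^{-\rho\tau}(z-U(t-h))}{h^2}-8K\nu_jz\\&+\kappa_0\big(z-Y_1(\nu_j,\omega,z,1)\big)+e^{-\rho\delta}\kappa_r\big(z-Y_r(\nu',\omega,-1,z)\big).\end{aligned}$$
Here $e^{-\tau q}\le\nu_j\le e^\tau$, and $h$ and $q$ do not depend on $n$. As $n\to\infty$ and $\omega\to0$, the difference between this expression and the left side of (5) therefore tends to zero, uniformly in $s$ and $j$. Fix $n$ and $\omega>0$ so that the expression is at least $\sigma/4$ and $e^\tau\le2$. Then $g_v\ge\sigma\mu m_v/(64K)$.

The claim follows with $\xi=\min\{\omega e^{-\delta},\,\sigma/(64K),\,1/2\}$. ∎

### 3.3 Proof of Theorem 1

All parameters chosen so far depend only on $\rho$. Let $N$ be a large integer and $R=e^{\tau N}$. The constants in $O(\cdot)$ and $\asymp$ below do not depend on $N$.

*Step 1: a finite network.* Keep the vertices $z_1,\dots,z_N$, the chain edges of index $0,\dots,N$, and the strands of index $1-n,\dots,N$. Identify $z_j$ with the source for $j\le0$ and with the sink for $j>N$.

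For $s\le N-q$, the restriction of $b(s)$ is still an $(e^{\tau s},\xi)$-barrier. Indeed, the vertices identified with the sink already had value $1$, and lowering values to $-1$ at the source only increases the remaining $g_v$. Moreover, $b(s)=\mathbf 1$ for $s\le1-n-q$.

We also need a barrier that is valid for all large $\mu$. Choose an integer $n'\ge q$ with $8Ke^{\tau(n'-q)}\ge4(2h^{-2}+K)$. Let $b^\infty$ equal $-1$ at $z_1,\dots,z_{N-n'}$ and $1$ at all other nonterminal vertices. The total weight at $z_j$ is at most $(2h^{-2}+K)e^{\rho\tau j}$. Hence $b^\infty$ is a $(\mu,1/2)$-barrier for every $\mu\ge e^{\tau(N-q)}$. Also, $b(N-q)\le b^\infty$.

*Step 2: unit masses.* Let $m_*=\frac\xi8\min_vm_v$. Replace each nonterminal vertex $v$ by $n_v=\lceil m_v/m_*\rceil\ge2$ twins, and put $n_v=1$ for terminals. Replace each edge $uv$ by a complete bipartite graph with weights $w_{uv}/(m_*n_un_v)$. Finally, add an equally weighted clique on each class of twins, so that all nonterminal degrees equal the previous maximum $\Delta$. This is our instance, and (iii) holds.

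The total mass is $\asymp1$. At a vertex of index $j$, the ratio of weighted degree to mass is $\asymp e^{\tau j}$. Therefore
$$m_*\asymp R^{\rho-1},\qquad p\asymp R^{1-\rho},\qquad\Delta\asymp R. \tag{6}$$

Extend a $(\mu,\xi)$-barrier $b$ of the network by giving all twins the same value. Let $\beta_0=1-\xi/8$ and $\mu'\in[\mu,\mu/\beta_0]$. The number $\lambda=\mu m_v/(\mu'n_vm_*)$ lies in $[1-\xi/4,1]$. If $b_v<1$, then at each twin $i$ of $v$,
$$\frac{g_i(b;\mu')}{\mu'}=\frac{\sum_uw_{uv}(b_v-b_u)}{\mu'n_vm_*}-b_v\ge\lambda(b_v+\xi)-b_v\ge\xi-2(1-\lambda)\ge\frac\xi2 .$$
So the extension is a $(\mu',\xi/2)$-barrier of the instance.

*Step 3: every run ends below $b^\infty$.* Take $\zeta=\xi/4$ and $\bar\varepsilon=e^{\tau(n+q-1)}$. Consider a $\zeta$-gradient run as in (i), continued as in Remark 1(iii), and set
$$s_k=\min\{N-q,\ \tau^{-1}\log\mu_k\}.$$
Since $\varepsilon_0\ge\bar\varepsilon$, we have $x^0\le\mathbf 1=b(s_0)$.

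Suppose that $x^{k-1}\le b(s_{k-1})$ and $s_{k-1}<N-q$. For $s\in[s_{k-1},s_k]$ we have $\beta_0\mu_k\le e^{\tau s}\le\mu_k$, so $b(s)$ is a $(\mu_k,\xi/2)$-barrier by Step 2. Lemma 1 gives $x^k\le b(s_k)$.

Eventually $s_k=N-q$, and then $x^k\le b^\infty$. Applying Lemma 1 to the constant family $b^\infty$ preserves this inequality at all later stages. Thus the returned point satisfies $\hat x\le b^\infty$.

*Step 4: the values.* All twins of $z_{N-n'}$ have $\hat x=-1$. Choose one twin independently and uniformly from each of $z_{N-n'},\dots,z_N$, and append the sink. The resulting path contains a cut edge. Hence the fractions of cut edges in the corresponding bipartite graphs sum to at least one, and
$$G(\hat\theta)\ge h^{-2}e^{\rho\tau(N-n')}/m_*\asymp R^\rho/m_* .$$
The same argument on the whole chain gives $\mathrm{OPT}\ge h^{-2}/m_*$. Only items of index at most $0$ touch the source, so $\mathrm{OPT}\le G(\mathbf 1)=O(1/m_*)$. By (6),
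$$\mathrm{OPT}\asymp1/m_*,\qquad p\Delta/\mathrm{OPT}\asymp R,\qquad p^{\rho/(1-\rho)}\asymp R^\rho .$$
This proves (i).

For (ii), uniqueness and symmetry imply that $\bar x=2\bar\theta-\mathbf 1$ is constant on each class of twins. On the network, therefore,
$$\sum_{\{u,v\}}w_{uv}(\bar x_u-\bar x_v)^2=4m_*G(\bar\theta)\le4m_*\mathrm{OPT}=O(1).$$
So $\bar x$ changes by $O(e^{-\rho\tau j/2})$ along an edge of index $j$. Summing along the chain from the sink, and then along a strand, gives $1-\bar x_v=O(e^{-\rho\tau j/2})$ at every vertex of index $j\ge1$. Thus $\bar x_v>0$ for all indices $j\ge j_0$, where $j_0$ is independent of $N$. Rounding cuts no clique edge and no edge of index at least $j_0$. Its value is therefore $O(1/m_*)=O(\mathrm{OPT})$. ∎

## 4 Optimality of the exponent

For $\beta\in\,]0,1[$, define $\rho_\beta\in\,]0,1[$ by
$$\beta^{-\rho_\beta}=\gamma+(1-\gamma)/\beta .$$
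Then $\rho_\beta\to1-\gamma$ as $\beta\to1$.

**Theorem 2.** *Suppose that Assumption 1 holds and $\varepsilon_0\ge p/(4\,\mathrm{OPT})$. Every descent run returns a binary point $\hat\theta$, and*
$$G(\hat\theta)\le C_\beta\min\Big\{p^{\rho_\beta/(1-\rho_\beta)}\,\mathrm{OPT},\ (p\Delta)^{\rho_\beta}\,\mathrm{OPT}^{1-\rho_\beta}\Big\},$$
*where $C_\beta$ depends only on $\beta$.*

*Proof.* Write $D(x)=\sum_{\{i,j\}}w_{ij}(x_i-x_j)^2$ and $\Phi(x)=\sum_{i\in[p]}(1-x_i^2)$, so that $4G_k=D+\mu_k\Phi$. Let $x$ be a local minimizer of $D+\mu\Phi$. We first establish two facts about $x$.

*First, $\mu\Phi(x)\le\alpha D(x)$.* Let $\chi,\psi$ be the functions of Lemma 3, and put $\chi_i=\chi(x_i)$ and $\psi_i=\psi(x_i)$. These vectors vanish wherever $|x_i|=1$, including at the terminals. The first- and second-order conditions in these directions read
$$\mu\sum_ix_i\psi_i=\sum_{\{i,j\}}w_{ij}(x_i-x_j)(\psi_i-\psi_j),\qquad\mu\sum_i\chi_i^2\le\sum_{\{i,j\}}w_{ij}(\chi_i-\chi_j)^2. \tag{7}$$
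The left sides add up to $\mu\Phi(x)$ by Lemma 3. By Cauchy–Schwarz, for $a<b$,
$$(b-a)(\psi(b)-\psi(a))+(\chi(b)-\chi(a))^2\le(b-a)\int_a^b(\psi'+\chi'^2)=\alpha(b-a)^2 .$$
So the right sides add up to at most $\alpha D(x)$.

*Second, $x$ is binary if $\mu>\Delta$ or if $D(x)+\mu\Phi(x)<\mu/4$.* In the first case the objective is strictly concave in each coordinate. In the second case, $|x_i|>1/2$ for all $i$. Apply the first identity of (7) with $\psi_i=\operatorname{sign}x_i$ if $|x_i|<1$, and $\psi_i=0$ otherwise. An edge whose ends have the same sign contributes a nonpositive term. Any other edge has $|x_i-x_j|>1$ and contributes at most $2w_{ij}(x_i-x_j)^2$. A fractional coordinate would thus give $\mu/2\le2D(x)<\mu/2$, which is impossible.

Now let $V_k=4G_k(\theta^k)$ and $D^*=4\,\mathrm{OPT}$, and abbreviate $\rho=\rho_\beta$. The descent condition gives
$$V_{k+1}\le V_k+(\mu_{k+1}-\mu_k)\Phi(x^k).$$
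Since $\Phi\le p$ and the run starts at $\bar\theta$, we have $V_k\le D^*+\mu_kp$. The first fact says that $\mu_k\Phi(x^k)\le(1-\gamma)V_k$, so we also have $V_{k+1}\le\beta^{-\rho}V_k$.

Let $j$ be the last index with $\mu_j\le D^*/p$. Then $\mu_j>\beta D^*/p$ and
$$V_k\le2D^*(\mu_k/\mu_j)^\rho\qquad\text{for all }k\ge j. \tag{8}$$

Take the first $k$ with $(\mu_k/\mu_j)^{1-\rho}>8p/\beta$. By (8), $V_k<\mu_k/4$, so $x^k$ is binary. Since $\mu_k/\mu_j\le\beta^{-1}(8p/\beta)^{1/(1-\rho)}$, inequality (8) gives the first bound.

For the second bound, note that $\mathrm{OPT}\le\min\{G(0),G(\mathbf 1)\}\le p\Delta/2$, so $\mu_j\le2\Delta$. At the first $k$ with $\mu_k>2\Delta$, the point $x^k$ is binary and $\mu_k/\mu_j\le2p\Delta/(\beta^2D^*)$. Apply (8) again. ∎

**Remark 2.**

(i) By Remark 1(ii), there are runs to which both theorems apply. Hence the worst-case exponent of the approximation ratio of descent runs tends to exactly $\alpha$ as $\beta\to1$. Likewise, the best exponent $a$ in a bound of the form $G(\hat\theta)=O((p\Delta)^{1-a}\mathrm{OPT}^a)$ tends to exactly $\gamma$.

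(ii) For the values $\beta=0.9$ and $\beta=0.5$ used in [1], Theorem 2 gives ratios $O(p^{1.35})$ and $O(p^{1.80})$. We do not claim that these two bounds are sharp.

## 5 Comparison with relaxation and rounding

### 5.1 Top-$k$ rounding

The following standard sweep argument, in the spirit of [11, 13], gives the benchmark. Let $0=t_0<\dots<t_r=1$ be the distinct values of $\bar\theta$, including those at the terminals, so that $r\le p+1$. Let $c_l$ be the weight of the cut $\{\bar\theta_i\ge t_l\}$, and put $d_l=t_l-t_{l-1}$. Then
$$\sum_lc_ld_l^2\le G(\bar\theta)\le\mathrm{OPT},\qquad\sum_lc_ld_l=\sum_{\{i,j\}}w_{ij}|\bar\theta_i-\bar\theta_j|\le\sqrt{p\Delta\,\mathrm{OPT}} .$$
Since $\sum_ld_l=1$ and $\sum_ld_l^2\ge1/(p+1)$, the best top-$k$ rounding has value at most
$$\min\big\{(p+1)\,\mathrm{OPT},\ \sqrt{p\Delta\,\mathrm{OPT}}\big\}.$$
Because $\alpha>1$ and $\gamma<1/2$, slow continuation has a polynomially worse worst case on both scales.

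### 5.2 A budget constraint

The data distillation experiment in [1] uses a cardinality constraint and starts from the uniform point. The lower bound extends to that feasible set. For an instance from Theorem 1, consider
$$\tilde G(v,v')=G(v)+G(\mathbf 1-v'),\qquad\tilde\Theta=\Big\{(v,v')\in[0,1]^{2p}:\textstyle\sum_i(v_i+v_i')=p\Big\}.$$

**Corollary 1.** *Let $\varepsilon_0$ and $\beta$ be as in Theorem 1. Start the penalty method for $(\tilde G,\tilde\Theta)$ at $\frac12\mathbf 1$, and solve each subproblem to convergence by warm-started projected gradient descent with a constant step at most $1/(2\Delta)$. Any returned binary point has approximation ratio at least $c\,p^{\rho/(1-\rho)}$. Top-$p$ rounding of the relaxed solution, with ties broken in favour of $v$, has ratio at most $C$.*

*Proof.* The binary optimum is $2\,\mathrm{OPT}$. At a point $(v,\mathbf 1-v)$, the penalized gradient is $(\nabla G_k(v),-\nabla G_k(v))$. Projecting a gradient step onto the cube therefore gives a point $(v^+,\mathbf 1-v^+)$. This point lies in $\tilde\Theta$, so it is also the projection onto $\tilde\Theta$. Thus the first block performs a gradient run for $G$, and Theorem 1(i) applies. The relaxed solution is $(\bar\theta,\mathbf 1-\bar\theta)$. Its top-$p$ rounding consists of the rounding in Theorem 1(ii) and its complement. ∎

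## 6 Conclusion

On weighted minimum cut problems, the feasibility results of [1] can be strengthened to an approximation guarantee. In the limit of slow schedules, its exponent is $\alpha=1.2767\ldots$, and projected gradient solvers cannot do better, even on instances where rounding loses only a constant factor.

Two restrictions remain. We have not determined the exact exponent for a fixed $\beta$, and the lower bound does not cover fast schedules or solvers with momentum. Our objectives are cut functions, so the results limit general guarantees for the method but do not predict its behaviour on the group lasso or ridge regression objectives of [1].

## Appendix A. Auxiliary results

For $x\in[-1,1]$, let $t=t(x)\in[-T,T]$ be defined by $\sinh t=Sx$. Set
$$\chi(x)=\cosh t-t\sinh t,\qquad\psi(x)=S(2t\cosh t-t^2\sinh t)-(S^2+1)x .$$
Up to a factor $\cosh t$, the function $\chi$ is the classical dilation Jacobi field of the catenoid.

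**Lemma 3.** *We have $\chi(\pm1)=\psi(\pm1)=0$ and $\chi>0$ on $]-1,1[$. Moreover,*
$$\chi^2+x\psi=1-x^2,\qquad\chi'^2+\psi'=\alpha,\qquad\chi-x\chi'=\cosh t,\qquad\chi''=-\frac{S^2}{\cosh t}.$$

*Proof.* From $dt/dx=S/\cosh t$ we obtain $\chi'=-St$ and $\psi'=S^2(2-t^2)-S^2-1$. These give the last three identities. Expanding gives
$$\chi^2+x\psi=\cosh^2t-(S^2+1)x^2=1-x^2 .$$
The equation $T\tanh T=1$ means that $\chi(\pm1)=0$. The first identity then gives $\psi(\pm1)=0$, and strict concavity gives $\chi>0$ in the interior. ∎

**Lemma 4.** *For every $\rho<1-\gamma$, there are a strand and $\delta>0$ such that $Q_\nu$ is strongly convex in $y$ for $\nu\le e^\delta$ and (2) holds.*

*Proof.* Put $d=2/(r+1)$, $a_i=-1+id$ and $f_i=\chi(a_i)+d>0$ for $0\le i\le r+1$. The line through $(a_i,f_i)$ and $(a_{i+1},f_{i+1})$ has slope $\pi_i=(f_{i+1}-f_i)/d$ and intercept
$$\ell_i=f_i-a_i\pi_i=f_{i+1}-a_{i+1}\pi_i .$$
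By Lemma 3, the slopes are strictly decreasing, and $\ell_i-\cosh t(a_i)\to0$ uniformly as $r\to\infty$. For large $r$, we may thus define positive numbers
$$\kappa_i=\frac1{d\,\ell_i},\qquad m_i=\frac{\pi_{i-1}-\pi_i}{\ell_{i-1}\ell_i}.$$
Substituting $\ell_{i-1}=f_i-a_i\pi_{i-1}$ and $\ell_i=f_i-a_i\pi_i$ shows that both $y=a$ and $y=f$ solve
$$\kappa_{i-1}(y_i-y_{i-1})+\kappa_i(y_i-y_{i+1})=m_iy_i,\qquad1\le i\le r. \tag{9}$$
For any $y$ with $y_0=y_{r+1}=0$, equation (9) for $f$ gives the ground-state identity
$$\sum_{i=0}^r\kappa_i(y_{i+1}-y_i)^2-\sum_{i=1}^rm_iy_i^2=\sum_{i=0}^r\kappa_if_if_{i+1}\Big(\frac{y_{i+1}}{f_{i+1}}-\frac{y_i}{f_i}\Big)^2 .$$
The right side is positive unless $y=0$. So $Q_\nu$ is strongly convex in $y$ for all $\nu$ up to some value greater than $1$. By (9) for $a$, the minimizer of $Q_1(-1,\cdot,1)$ is $a$.

Let $D_r=\sum_i\kappa_id^2$ and $\Phi_r=\sum_im_i(1-a_i^2)$. These are Riemann sums up to vanishing errors, and
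$$D_r\to\int_{-1}^1\frac{dx}{\cosh t}=\frac{2T}S,$$
$$\Phi_r\to\int_{-1}^1\frac{S^2(1-x^2)}{\cosh^3t}\,dx=2S\tanh T-\frac2S(T-\tanh T)=\alpha\,\frac{2T}S .$$
The last equality uses $\tanh T=1/T$ and $S^2+1=T^2S^2$. By the envelope theorem, the derivative of $\log J_{e^\delta}(-1,1)$ at $\delta=0$ is $\Phi_r/(D_r+\Phi_r)$. This tends to $\alpha/(1+\alpha)=1-\gamma>\rho$. Choose $r$ large and then $\delta$ small. ∎

**Lemma 5.** *Let $F$ be continuous on $[-1,1]$, with $|F|\le2K$ and $\sigma=\frac14\int_{-1}^1F>0$. There are $L,h>0$ and a continuous $U:\mathbb R\to[-1,1]$, equal to $-1$ on $]-\infty,0]$ and to $1$ on $[L,\infty[$, that satisfy (5).*

*Proof.* Let $H(z)=F(z)-\sigma-8Kz$, and let
$$P(z)=\int_{-1}^zH=\int_{-1}^z(F-\sigma)+4K(1-z^2).$$
We have $|F-\sigma|\le3K$ and $\int_{-1}^1(F-\sigma)=2\sigma$. Hence $H(-1)>0$, $P(z)\ge K(1+z)$ for $z\le0$, and $P(z)\ge2\sigma$ for $z\ge0$. In particular, $L=\int_{-1}^1(2P)^{-1/2}$ is finite.

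On $[0,L]$, define $U$ as the inverse of $z\mapsto\int_{-1}^z(2P)^{-1/2}$, and extend it by constants. Then $U''=H(U)$ on $]0,L[$, $U'(0)=0$ and $U'(L^-)>0$.

Let $\tilde U$ be the $C^1$ function that equals $U$ up to $L$ and has second derivative $H(1)$ afterwards. Since $H(-1)>0$, we have $\tilde U''\le H\circ U$ almost everywhere. For small $h$ we also have $U\le\tilde U$ on $[L,L+h]$.

For $t<L$, the quotient $h^{-2}(U(t+h)-2U(t)+U(t-h))$ is therefore at most the same quotient for $\tilde U$. The latter is a weighted average of $\tilde U''$ over $[t-h,t+h]$. Since $H\circ U$ is uniformly continuous, this average is at most $H(U(t))+\sigma/2$ for all $t<L$, once $h$ is small. Rearranging gives (5). ∎

**Lemma 6.** *Let $\zeta>0$. Every minimizer of $G_k$ over the compact set $\mathcal R_k$ is a local minimizer of $G_k$ on $\Theta$. Consequently, starting at $\bar\theta$ and choosing such a minimizer at each stage gives both a descent run and a $\zeta$-gradient run.*

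*Proof.* Let $\theta$ be such a minimizer. It is stationary, since otherwise a short exact gradient step would lower $G_k$. Let $I=\{i:\partial_iG_k(\theta)=0\}$. Write a small feasible displacement as $d=d'+d''$, with $d'$ supported on $I$ and $d''$ on its complement.

The step with $t_i=1/(2\Delta)$ and $\mathrm{err}_i=-2\Delta d'_i$ on $I$, and $t_i=0$ elsewhere, reaches $\theta+d'$. Hence $G_k(\theta+d')\ge G_k(\theta)$. Stationarity gives $\langle\nabla G_k(\theta),d''\rangle\ge c\|d''\|$ for some $c>0$ independent of $d$. Thus
$$G_k(\theta+d)-G_k(\theta+d')\ge c\|d''\|-O(\|d\|\,\|d''\|)\ge0$$
for small $d$. Finally, $\theta^{k-1}\in\mathcal R_k$, which gives the descent condition. ∎
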